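# RANK INVERSION IN POPULATION SCORING: A DIMENSION THRESHOLD AND THE EXACT MINIMAX AUROC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population scoring ranks graphs by their agreement with the mean shift of an unlabeled collection. With exact normal centering and an unlimited reference, any nonzero shift gives anomalies a higher mean score. We ask what AUROC this guarantees when the representation and weighting are chosen as well as possible. For kernel witnesses, the answer is topological. If a compact family of graphs has covering dimension at most one, some continuous injective encoder never ranks worse than chance. If the dimension is at least two, every such encoder admits class distributions with AUROC arbitrarily close to zero. For finite feature sets, we determine the exact minimax AUROC over all continuous linear scoring rules with positive mean margin. It equals the lowest AUROC of a linear score on two classes with equal means, and a rule using only the population mean approaches it. The best guarantee for $N$ distinct feature vectors in $d$ dimensions is $\Theta(d/N)$. In particular, the complete PopGLAD detector can have limiting AUROC below $0.00012$ on cycles with 100 nodes and five labels.

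## 1 INTRODUCTION

Graph-level anomaly detection often provides normal training graphs together with an unlabeled collection to be ranked. PopGLAD (Anonymous, 2026) uses the collection itself as evidence. It subtracts the normal mean from the collection mean, applies a precision matrix, and projects each graph onto the resulting direction.

The analysis of PopGLAD bounds its ranking error in terms of an ideal score whose direction is known exactly. With exact centering, the ideal score has a positive mean margin whenever the class means differ. The analysis also identifies a failure: opposing anomaly shifts can cancel and reduce detection to chance.

However, a positive mean margin does not ensure even chance performance. Suppose a scalar feature equals $1$ on all normal graphs. Let it equal $m>2$ on a fraction $2/m$ of the anomalies and $0$ on the rest. The mean shift is positive, but the AUROC is $2/m$. This familiar problem appears to be a defect of the representation, since encoding the three values by orthogonal vectors removes it. We therefore ask: *can a better encoder, precision matrix, or fusion rule protect population scoring against inverted rankings, and what is the best guarantee available?*

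Our contributions are as follows:

- We show that covering dimension decides the question for kernel witnesses. The best guarantee of a continuous injective encoder is $1/2$ in dimension at most one and $0$ otherwise (Theorem 1).
- For every finite feature set, we determine the minimax AUROC over a class of rules that includes arbitrary positive definite precisions and view fusion. We also give a rule that approaches it (Theorem 2).
- We identify this value within a factor of four from minimal cancellations, derive the optimal order $d/N$ (Theorem 3), and apply the bound to the implemented PopGLAD score (Corollary 1).

## 2 RELATED WORK

### 2.1 Mean Witnesses and Population Scoring

The mean witness comes from kernel two-sample testing (Gretton et al., 2012). Kübler et al. (2022) study its precision-weighted form, and van Rooyen et al. (2015) study it as a classifier. Anonymous (2026) and Dorigo (2026) use witnesses to rank the members of a contaminated sample, and both establish separation of the class mean scores. Anonymous (2026) also notes that an individual anomaly subgroup can have a negative margin. Bleakley & Ramdas (2026) give a kernel rule whose accuracy, averaged over random training examples, exceeds chance by a multiple of the squared maximum mean discrepancy. These positive results hold for characteristic kernels. Theorem 1 shows that, for the ranking produced by the witness, no continuous characteristic kernel on the plane has any positive guarantee.

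### 2.2 Limits of Linear Scoring

Convex surrogates can classify or rank poorly over linear functions (Long & Servedio, 2010; Ben-David et al., 2012; Rudin & Wang, 2018). Those constructions select a geometry that is unfavorable to the loss. Here the designer selects the geometry first, and the scoring rule need not minimize a loss. Our use of topological degree follows a standard idea in social choice (Chichilnisky, 1982).

### 2.3 Geometric Tools

Minimal cancellations are the elementary vectors of Rockafellar (1969). Ratios of their entries define the circuit imbalance measure, which bounds the number of nonparallel columns of a matrix (Dadush et al., 2025; Kroeker & Lund, 2026). Inserting the bound of Dadush et al. into our reduction gives AUROC $O(d^4/N)$. We estimate the smallest entry directly to obtain the optimal order.

Theorem 1 draws on four classical ideas: the projection argument of Nöbeling (1933), the smoothing property of the Radon transform (Natterer, 1986), the Markov property of Dirichlet energies (Beurling & Deny, 1958), and the branching spaces of Laakso (2000) and Barlow & Evans (2004).

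## 3 PROBLEM FORMULATION

Let $\mathcal G$ be a compact metric space of attributed graphs with at least two elements. Examples include a finite set of categorical graphs and a fixed graph whose real attributes range over a box. An *encoder* is a continuous map $x$ from $\mathcal G$ to a real Hilbert space.

Let $P_0,P_1$ be the normal and anomaly distributions. Write $\mu_0,\mu_1$ for their feature means, $\Delta=\mu_1-\mu_0$ for the shift, and $\Sigma_0$ for the normal covariance. The reference distribution is $Q_\pi=(1-\pi)P_0+\pi P_1$ with fixed $\pi\in(0,1]$, so its mean departs from $\mu_0$ by $\pi\Delta$. For independent $G_0\sim P_0$ and $G_1\sim P_1$, define

$$\operatorname{AUROC}(w;P_0,P_1)=\Pr(T>0)+\tfrac12\Pr(T=0),\qquad T=\langle w,x(G_1)-x(G_0)\rangle. \tag{1}$$

The *guarantee* of a rule for choosing $w$ is the infimum of (1) over all pairs with $\Delta\ne0$. It is at most $1/2$, because $P_1$ can be arbitrarily close to $P_0$ in total variation. Exact cancellation is excluded, and there is no estimation error until Section 5.

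## 4 THEORETICAL ANALYSIS

We first fix the scoring rule and optimize the representation. We then fix a finite representation and optimize the rule. Finally, we optimize both under a dimension budget.

### 4.1 Graph Representations

For fixed $\lambda\ge0$, consider the direction

$$w_\lambda=(I+\lambda\Sigma_0)^{-1}\Delta. \tag{2}$$

The case $\lambda=0$ is the mean witness, and $\lambda>0$ gives the precision witness with ridge $1/\lambda$. Prevalence and calibration contribute a common positive scale and offset, which do not affect the ranking.

The space $\mathcal G$ has *covering dimension at most one* if, for every $\epsilon>0$, it has a finite cover by closed sets of diameter at most $\epsilon$ in which no point belongs to more than two sets (Engelking, 1978). Finite sets and intervals have this property. A square does not.

**Theorem 1** (Dimension threshold)**.** *Fix $\lambda\ge0$ and score with (2).*

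*(a) If $\dim\mathcal G\ge2$, then every injective encoder has guarantee $0$.*

*(b) If $\dim\mathcal G\le1$, then some injective encoder has guarantee $1/2$. For this encoder, anomaly scores stochastically dominate normal scores for every $P_0,P_1$.*

Two freely varying real attributes are therefore enough to rule out any guarantee. Part (a) requires no smoothness or stationarity and permits infinitely many features. By restriction to a square, it covers every continuous characteristic kernel on $\mathbb R^p$ with $p\ge2$, including the Gaussian, Laplace, Matérn, and energy kernels at every bandwidth. Applied to the image of an encoder, it also shows that any encoder with a positive guarantee must map $\mathcal G$ onto a set of dimension at most one.

The proof of (a) finds two level sets of a witness whose scores differ by $h$ but whose feature averages have squared distance $o(h)$. Almost all anomalies are placed on the lower level and almost all normal graphs on the upper level. These groups nearly cancel, and a small remainder determines the direction. Appendices A.1 and A.2 give the proofs.

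### 4.2 Precision Weighting and Fusion

Categorical graphs of bounded size over finite alphabets give a finite feature set $X$. Let $X$ have $N\ge2$ elements and affine dimension $d$. We identify its affine hull with $\mathbb R^d$ and regard $P_0,P_1$ as distributions on $X$. Directions in a larger ambient space can be projected without changing any score difference.

A *directional rule* assigns a vector $W(P_0,P_1)\in\mathbb R^d$ to each pair with $\Delta\ne0$, subject to two conditions:

$$W(P_0,\cdot)\text{ is continuous for each }P_0,\qquad \langle W(P_0,P_1),\Delta\rangle>0. \tag{3}$$

The dependence on $P_0$ is unrestricted. With frozen features and exact centering, the ideal PopGLAD direction has blocks $\theta_v\pi P_v\Delta_v/\rho_v$, one for each view $v$. The calibration scales $\rho_v$ are positive and continuous in $\Delta_v$. Hence (3) holds whenever the precisions $P_v$ are positive definite and the fusion weights $\theta_v$ are positive.

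The class also includes supervised rules. Let $\phi$ be convex with $\phi'(0)<0$, and minimize $\mathbb E\phi(T)$ plus a positive ridge penalty. The minimizer is continuous by strong convexity. Its objective value is below $\phi(0)$ and at least $\phi(0)+\phi'(0)\langle W,\Delta\rangle$, so its mean margin is positive.

Define the *cancellation value*

$$\Gamma_X=\min\{\operatorname{AUROC}(w;P_0,P_1): w\in\mathbb R^d,\ \mu_0=\mu_1\}. \tag{4}$$

The minimum exists because $X$ has finitely many rankings and the pairs with equal means form a compact set. Let $U$ be uniform on $X$, with mean $\bar x$ and covariance $\Sigma_U$. Write $\operatorname{osc}(w)=\max_{x,x'\in X}\langle w,x-x'\rangle$ for the score range. For $\eta>0$, define the *range rule*

$$W_\eta(\Delta)=\arg\max_w\Big\{\langle w,\Delta\rangle-\tfrac12\operatorname{osc}(w)^2-\tfrac\eta2 w^\top\Sigma_Uw\Big\}. \tag{5}$$

**Theorem 2** (Exact minimax AUROC)**.** *Every directional rule has guarantee at most $\Gamma_X$. The range rule is directional and has guarantee at least $\Gamma_X-2\eta$. Consequently,*

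$$\sup_W\ \inf_{P_0,P_1:\,\Delta\ne0}\operatorname{AUROC}(W(P_0,P_1);P_0,P_1)=\Gamma_X. \tag{6}$$

The mean witness gives chance performance at exact cancellation. Arbitrarily close to cancellation, every directional rule can be driven to any direction, including the worst one.

The range rule is positively homogeneous, so it can use $\pi\Delta$ without knowing $\pi$. Once $X$ is known, the mean departure is therefore as useful in the minimax sense as both class distributions. Appendix A.3 gives the proof.

### 4.3 Feature Dimension

A *minimal cancellation* is a nonzero signed measure $\nu$ on $X$ with zero mass, zero first moment, and inclusion-minimal support. We scale it so that $\nu^+$ and $\nu^-$ are probability distributions. For $N\ge d+2$, let $\beta_X$ be the smallest nonzero weight $|\nu(x)|$ in any minimal cancellation.

**Theorem 3** (Expressivity and ranking guarantees)**.** *For $N\ge d+2$,*

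$$\frac{\beta_X}{4}\le\Gamma_X\le\beta_X\le\frac{2(d+1)}{N+d+1}. \tag{7}$$

*For every $d\ge1$ and $N\ge d+2$, some feature set has $\Gamma_X\ge d/(8N)$.*

The best guarantee over encoders and directional rules is thus $\Theta(d/N)$. A representation with guarantee $1/2$ can distinguish at most $3(d+1)$ graphs. Appendices A.4 and A.5 give the proof.

Continuity cannot be dropped from (3). On $X=\{0,1\}^d$, selecting one coordinate with $\Delta_j\ne0$ and orienting it by the sign of $\Delta_j$ gives AUROC $(1+|\Delta_j|)/2$. Every directional rule on this set has guarantee at most $2(d+1)2^{-d}$.

## 5 APPLICATION TO POPGLAD

### 5.1 Setup

We now consider the implemented score in Equations (1)–(6) of Anonymous (2026). It uses hashed Weisfeiler-Lehman counts up to depth $L$, frequency weights, a logarithmic transform, and unit normalization. It then applies a shrunk diagonal precision, query exclusion, calibration, and fusion with a size view.

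Let $\mathcal G_{n,m}$ consist of cycles with $n$ nodes and a constant edge attribute. The node labels $1,\dots,m$ appear in cyclic order, each in one run of length at least $2L+1$. Assume that $m\ge2$, that $n>m(2L+1)$, and that the labels occupy distinct hash coordinates at depth zero. Other hash collisions are allowed.

### 5.2 Ranking Performance

**Corollary 1** (Inversion on labeled cycles)**.** *Fix $\pi\in(0,1]$ and $\epsilon>0$. There are distributions $P_0,P_1$ on $\mathcal G_{n,m}$ with different feature means and the following property. Independently draw fitting and calibration graphs from $P_0$, references from $Q_\pi$, and one query from each class. As the fitting and reference sizes tend to infinity, the AUROC of PopGLAD converges to a value at most*

$$\frac{2\,(m(L+1)+2)}{\binom{n-2Lm-1}{m-1}}+\epsilon. \tag{8}$$

At the default depth $L=4$, with $n=100$ and $m=5$, the fraction is $54/455126<0.00012$. Appendix A.6 gives the proof.

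### 5.3 Scope of the Failure

These are worst-case results, and they do not contradict the reported benchmark performance. Strong inversion of the mean witness requires a small shift. If the features have diameter $D$, then $\|\Delta\|^2=\mathbb ET\le D\|\Delta\|\Pr(T>0)$, so its AUROC is at least $\|\Delta\|/D$. The samples needed to observe the limit in Corollary 1 may therefore be very large, and we do not bound their size.

Inversion can be detected without anomaly labels. For a fixed direction,

$$\operatorname{AUROC}(w;P_0,Q_\pi)-\tfrac12=\pi\big(\operatorname{AUROC}(w;P_0,P_1)-\tfrac12\big),$$

which is a known contamination identity (Menon et al., 2015). Reversing an inverted score restores performance above chance, but gives up the positive mean margin in (3).

## 6 CONCLUSION

We determined when the choice of representation and weighting can turn a positive mean margin into a ranking guarantee. For kernel witnesses with continuous injective encoders, this is possible exactly in covering dimension at most one. For finite representations, the cancellation value is the exact minimax AUROC, and its best order is $d/N$. The optimal constant in this rate remains open. Theorem 1 also leaves open infinite-dimensional precisions that depend on $P_0$ more generally than (2).

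## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine checked.

## REPRODUCIBILITY STATEMENT

No experiments were run. Appendix A proves all stated results and states the classical theorems that it uses.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Inversion in Dimension at Least Two

*Proof of Theorem 1(a).* Restrict the Hilbert space to the closed span of $x(\mathcal G)$, which is separable. Since $\lambda$ is arbitrary, we may rescale so that $\|x\|\le1$. For a finite signed measure $\nu$, write $\mu(\nu)=\int x\,d\nu$.

**Two witnesses with an image of positive area.** Choose a dense sequence $H_0,H_1,\dots$ in $\mathcal G$ and put

$$f_j(G)=\langle x(G),x(H_j)-x(H_0)\rangle,\qquad j\ge1.$$

These functions separate points. Indeed, $x(G)-x(G')$ lies in the closed span of the vectors $x(H_j)-x(H_0)$, so it vanishes if it is orthogonal to all of them.

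Suppose that $(f_i,f_j)(\mathcal G)$ has zero area for all $i<j$, and fix $\epsilon>0$. The pairs of graphs at distance at least $\epsilon$ form a compact set. Hence there are $J$ and $h>0$ such that each such pair satisfies $|f_j(G)-f_j(G')|>h$ for some $j\le J$.

For almost every $b\in\mathbb R^J$, no graph has $f_j(G)\in b_j+h\mathbb Z$ for two different indices, because the exceptional $b$ form a countable union of null sets. Pull back the closed cubes of the grid $b+h\mathbb Z^J$ under $(f_1,\dots,f_J)$. The nonempty preimages form a finite closed cover with diameters at most $\epsilon$, and each graph belongs to at most two of them. This contradicts $\dim\mathcal G\ge2$.

We can therefore fix $F=(f_i,f_j)$ whose compact image $E\subset\mathbb R^2$ has positive area.

**Nearby levels with nearly equal means.** A continuous surjection between compact metric spaces has a Borel right inverse (Federer & Morse, 1943). Let $S:E\to\mathcal G$ be one for $F$. Define $\Phi(u)=(1,x(S(u)))$ on $E$ and $\Phi(u)=0$ elsewhere. For a unit vector $\omega\in\mathbb R^2$, set

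$$R_\omega(t)=\int_{\mathbb R}\Phi(t\omega+s\omega^\perp)\,ds=\big(\ell_\omega(t),\ \ell_\omega(t)\,m_\omega(t)\big).$$

Here $\ell_\omega(t)$ is the length of a slice of $E$. When it is positive, $m_\omega(t)$ is the feature mean of a probability distribution on the level set $\{G:\langle\omega,F(G)\rangle=t\}$.

By Fubini's theorem, the Fourier transform of $R_\omega$ at $\rho$ is $\widehat\Phi(\rho\omega)$. Apply Plancherel's identity in each Hilbert coordinate and pass to polar coordinates. For an absolute constant $C$,

$$\frac1h\int_{S^1}\!\int_{\mathbb R}\|R_\omega(t+h)-R_\omega(t)\|^2\,dt\,d\omega
=C\int_{\mathbb R^2}\frac{\sin^2(h|\xi|/2)}{h|\xi|}\,\|\widehat\Phi(\xi)\|^2\,d\xi. \tag{9}$$

The fraction is at most $1/2$ and tends pointwise to zero as $h\downarrow0$. Since $\Phi\in L^2$, dominated convergence shows that (9) tends to zero.

As $E$ has positive area, the set $\{(\omega,t):\ell_\omega(t)\ge c_1\}$ has positive measure for some $c_1>0$. For each $h$, we can thus choose $(\omega,t)$ in this set so that $\|R_\omega(t+h)-R_\omega(t)\|^2=o(h)$. In particular, $\ell_\omega(t+h)>0$ for small $h$. Suppressing $\omega$, we have

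$$\ell(t)\,[m(t+h)-m(t)]=(\ell m)(t+h)-(\ell m)(t)-[\ell(t+h)-\ell(t)]\,m(t+h).$$

Since $\|m\|\le1$ and $\ell(t)\ge c_1$, it follows that

$$\|m_\omega(t+h)-m_\omega(t)\|^2=o(h). \tag{10}$$

Put $f=\langle\omega,F\rangle$. Then $f=\langle x,\mu(\nu)\rangle$ for

$$\nu=\omega_1(\delta_{H_i}-\delta_{H_0})+\omega_2(\delta_{H_j}-\delta_{H_0}).$$

The parts $\nu^+$ and $\nu^-$ have a common mass $c\le2$.

**Constructing the classes.** The sets $A=\{f=t+h\}$ and $B=\{f=t\}$ are nonempty and compact. By weak compactness, there are distributions $P_A$ on $A$ and $P_B$ on $B$ minimizing the norm of $z=\mu(P_A)-\mu(P_B)$. Equation (10) gives $\|z\|^2=o(h)$.

Let $g=\langle x,z\rangle$. Moving $P_A$ toward a point mass in $A$ cannot decrease $\|z\|^2$. Hence $g\ge\mathbb E_{P_A}g$ on $A$, which forces $g$ to be constant $P_A$-almost surely. Likewise, $g\le\mathbb E_{P_B}g$ on $B$, and $g$ is constant $P_B$-almost surely. The first constant exceeds the second by $\|z\|^2$.

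Fix $M>0$, and choose $h$ so small that $M\|z\|^2<h$ and $\|z\|\le1/M$. Define

$$P_0=\frac{MP_A+\nu^-}{M+c},\qquad P_1=\frac{MP_B+\nu^+}{M+c}.$$

Then $\Delta=(\mu(\nu)-Mz)/(M+c)$, so $\|\Delta\|\le5/M$ and the mean witness is $(f-Mg)/(M+c)$. An anomaly from $P_B$ and a normal graph from $P_A$ almost surely have margin

$$\frac{-h+M\|z\|^2}{M+c}<0.$$

Thus $\Delta\ne0$ and $\operatorname{AUROC}(\Delta;P_0,P_1)\le1-(M/(M+c))^2\le4/M$.

**Precision weighting.** Put $s=\langle x-\mu_0,\Delta\rangle$ and $e=2\|\Delta\|$. Then $|s|\le e$ and $\mathbb E_{P_0}s=0$, so

$$P_1'=\frac{P_1+\lambda(e+s)P_0}{1+\lambda e}$$

is a probability distribution. Its shift from $P_0$ is $(I+\lambda\Sigma_0)\Delta/(1+\lambda e)\ne0$. The direction (2) for $(P_0,P_1')$ is therefore a positive multiple of $\Delta$. Its AUROC is at most $4/M+\lambda e\le(4+10\lambda)/M$. Letting $M\to\infty$ completes the proof. □

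### A.2 An Encoder in Dimension at Most One

*Proof of Theorem 1(b).* A compact metric space of dimension at most one admits a continuous map to an interval whose fibers are totally disconnected (Hurewicz, 1933). Choose such a map $t:\mathcal G\to(0,1)$.

**Separating the fibers.** Suppose that $G\ne G'$ and $t(G)=t(G')=s$. Their fiber is compact and totally disconnected, so it splits into two disjoint compact sets, one containing each graph. Enclose these sets in disjoint open sets $O,O'$. By compactness, some open interval $I\subset(0,1)$ containing $s$ satisfies $t^{-1}(I)\subset O\cup O'$.

Define $\sigma=-1$ on $O'\cap t^{-1}(I)$ and $\sigma=1$ elsewhere. This function is locally constant outside $t^{-1}(\partial I)$. It separates every pair in an open neighborhood of $(G,G')$ contained in $t^{-1}(I)\times t^{-1}(I)$. By second countability, countably many such neighborhoods cover all distinct pairs with equal $t$.

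List each corresponding $(I,\sigma)$ twice to obtain a sequence $(I_j,\sigma_j)_{j\ge1}$, padding with constant signs if necessary. Choose finite sets $D_j\subset[0,1]$ containing $\{0,1\}\cup\partial I_j$, with gaps at most $4^{-j}$. For the two copies of an interval, choose sets with no common point inside that interval. Then $\sigma_j$ is locally constant outside $t^{-1}(D_j)$. Moreover, any distinct $G,G'$ with equal $t$ satisfy

$$t(G)\notin D_j\quad\text{and}\quad\sigma_j(G)\ne\sigma_j(G')\qquad\text{for some }j. \tag{11}$$

**The encoder.** For finite $S\subset\mathbb N$, put $\sigma_S=\prod_{j\in S}\sigma_j$ and $D_S=\bigcup_{j\in S}D_j$. Let $\Pi_\emptyset$ be the identity on $L^2[0,1]$. For nonempty $S$, let $\Pi_S$ project onto the functions with zero integral on every gap of $D_S$. Define

$$x_S(G)=\sigma_S(G)\,\Pi_S\mathbf 1_{[0,t(G)]},\qquad x=(x_S)_S. \tag{12}$$

If $S\ne\emptyset$ and $t(G)$ lies in a gap $[a,b]$, then

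$$\|x_S(G)\|^2=\frac{(t(G)-a)(b-t(G))}{b-a}\le4^{-\max S}.$$

Thus $x_S$ tends to zero wherever $\sigma_S$ can jump, and it is continuous. Since $\sum_j2^{j-1}4^{-j}<\infty$, the truncations $x^{(n)}$ to $S\subseteq\{1,\dots,n\}$ converge uniformly, and $x$ is continuous. The coordinate $x_\emptyset$ determines $t(G)$. The coordinate $x_{\{j\}}$ then determines $\sigma_j(G)$ whenever $t(G)\notin D_j$. By (11), $x$ is injective.

**Stochastic dominance.** Let $\mathcal H_n=\bigoplus_{S\subseteq\{1,\dots,n\}}\operatorname{ran}\Pi_S$. For $w\in\mathcal H_n$, define

$$u_w(s,\sigma)=\sum_S\sigma_S\int_0^s w_S,\qquad (s,\sigma)\in[0,1]\times\{\pm1\}^n.$$

Then $\langle w,x^{(n)}(G)\rangle=u_w(t(G),\sigma_1(G),\dots,\sigma_n(G))$. Orthogonality of the sign products gives

$$\langle w,w'\rangle=2^{-n}\sum_\sigma\int_0^1\partial_su_w\,\partial_su_{w'}\,ds. \tag{13}$$

Up to additive constants, the functions $u_w$ are exactly those that are absolutely continuous in $s$, have square integrable derivative, and do not depend on $\sigma_j$ when $s\in D_j$. To see this, expand such a function in the products $\sigma_S$. The last condition says precisely that the coefficient of each nonempty $S$ vanishes on $D_S$. Equivalently, that coefficient vanishes at zero and has derivative in $\operatorname{ran}\Pi_S$.

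Let $w\in\mathcal H_n$ be the direction (2) for $x^{(n)}$, let $f_n=\langle w,x^{(n)}\rangle$, and let $\phi$ be nondecreasing and continuously differentiable. The preceding description is preserved by composition with $\phi$. Hence $\phi\circ u_w$ equals $u_{w'}$ plus a constant for some $w'\in\mathcal H_n$. Using the shift and covariance of $x^{(n)}$,

$$\mathbb E_{P_1}\phi(f_n)-\mathbb E_{P_0}\phi(f_n)=\langle w',\Delta^{(n)}\rangle=\langle w',w\rangle+\lambda\operatorname{Cov}_{P_0}(\phi(f_n),f_n).$$

The first term is nonnegative by (13), since its integrand is $\phi'(u_w)(\partial_su_w)^2$. The second is nonnegative because $\phi$ is nondecreasing.

Uniform convergence of $x^{(n)}$ gives norm convergence of the shifts and covariances. Therefore $f_n$ converges uniformly to the score $f$ for $x$, and $\mathbb E_{P_1}\phi(f)\ge\mathbb E_{P_0}\phi(f)$ for every such $\phi$. This is stochastic dominance, which implies AUROC at least $1/2$. □

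### A.3 The Minimax Value

We first note that (4) has a minimizer whose direction gives distinct scores to all points of $X$. Choose any direction $z$ with distinct scores. For small $\epsilon>0$, both $w\pm\epsilon z$ preserve the strict comparisons of $w$ and break its ties in opposite ways. Their AUROCs average to that of $w$, so one of them is no larger.

*Proof of Theorem 2.* **Upper bound.** Take such a minimizer $(w,P_0,P_1)$. For $y$ on a sufficiently small sphere about the origin,

$$U_y(x)=N^{-1}\big(1+\langle x-\bar x,\Sigma_U^{-1}y\rangle\big)$$

is a probability distribution with mean $\bar x+y$. For $\epsilon\in(0,1)$, set

$$P_0^\epsilon=(1-\epsilon)P_0+\epsilon U,\qquad P_{1,y}^\epsilon=(1-\epsilon)P_1+\epsilon U_y.$$

The normal distribution does not depend on $y$, and the shift is $\epsilon y$. Thus $Z(y)=W(P_0^\epsilon,P_{1,y}^\epsilon)$ is continuous and satisfies $\langle Z(y),y\rangle>0$.

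The segment from $Z(y)$ to $y$ avoids zero. Hence $Z/\|Z\|$ is homotopic to $y/\|y\|$, has degree one, and is onto the unit sphere. For $d=1$, surjectivity follows directly from the sign condition. Some $y$ therefore makes $Z(y)$ a positive multiple of $w$. The AUROC for this pair is at most $\Gamma_X+2\epsilon$, and $\epsilon$ is arbitrary.

**Lower bound.** The objective in (5) is strongly concave, so its maximizer $w$ is unique and continuous in $\Delta$. Put $t=\operatorname{osc}(w)$. The optimality condition is

$$\Delta=t(u_+-u_-)+\eta\Sigma_Uw. \tag{14}$$

Here $u_+$ is the mean of a distribution $P_+$ on the points with highest score, and $u_-$ is the mean of a distribution $P_-$ on those with lowest score. If $\Delta\ne0$, then $w\ne0$ and $t>0$. Moreover, $\langle w,\Delta\rangle=t^2+\eta w^\top\Sigma_Uw>0$, so the rule is directional.

Since $|\langle x-\bar x,w\rangle|\le t$, the weights $U'(x)=N^{-1}(1+\langle x-\bar x,w\rangle/t)$ form a distribution with mean $\bar x+\Sigma_Uw/t$. By (14), the distributions

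$$\widetilde P_0=\frac{P_0+tP_++\eta tU'}{1+t+\eta t},\qquad \widetilde P_1=\frac{P_1+tP_-+\eta tU}{1+t+\eta t}$$

have equal means. Adding normal mass at the highest score and anomaly mass at the lowest score cannot increase the AUROC. The components $U'$ and $U$ each have weight at most $\eta$. Therefore

$$\Gamma_X\le\operatorname{AUROC}(w;\widetilde P_0,\widetilde P_1)\le\operatorname{AUROC}(w;P_0,P_1)+2\eta.\qquad\square$$

### A.4 Minimal Cancellations

We prove the first two inequalities of Theorem 3 and write $\beta=\beta_X$. Every minimal cancellation has at least three points, so $\beta\le1/2$. We use conformal decomposition: every vector in a subspace of $\mathbb R^N$ is a sum of vectors of minimal support in that subspace whose nonzero entries agree with it in sign (Rockafellar, 1969).

**Upper bound.** Choose a minimal cancellation and a point $z$ with $\nu(z)=\beta$, changing the sign of $\nu$ if needed. Put $P_1=\nu^+$ and $P_0=\nu^-$. By minimality, the support without $z$ is affinely independent. Some affine function therefore equals $1$ on the support of $P_0$ and $0$ on the support of $P_1$ without $z$. Only the anomaly $z$ can match or outrank a normal point, so $\Gamma_X\le\beta$.

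**Lower bound.** Take a minimizer of (4) with distinct scores. Decompose $P_1-P_0$ conformally, and split the common part $\min(P_0,P_1)$ into point masses. This gives a convex combination

$$(P_0,P_1)=\sum_i p_i(P_{0i},P_{1i}),$$

in which each pair consists of the two parts of a minimal cancellation or of two identical point masses.

For a minimal cancellation, the two score distributions differ and have equal means. Their distribution functions thus satisfy $F_{0i}(t_i)>F_{1i}(t_i)$ at some $t_i$ that is not a score value. Both $F_{0i}(t_i)$ and $1-F_{1i}(t_i)$ are positive, so both are at least $\beta$. Set $a_i=\min(F_{0i}(t_i),1-\beta)$. For identical point masses, let $t_i$ be their score and set $a_i=1/2$.

Add independent, sufficiently small, centered uniform noise to the two query scores. The AUROC equals the probability that the noisy anomaly score is larger. In every component,

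$$a_i\in[\beta,1-\beta],\qquad P_{0i}(\text{score}<t_i)\ge a_i,\qquad P_{1i}(\text{score}>t_i)\ge1-a_i.$$

Order the components by $t_i$. Let $a$ be the step function on $[0,1]$ that takes the values $a_i$ on consecutive intervals of lengths $p_i$. Then

$$\Gamma_X\ge\sum_{j\le i}p_jp_i\,a_j(1-a_i)\ge\iint_{s\le s'}a(s)(1-a(s'))\,ds\,ds'.$$

Write $a=\beta+(1-2\beta)b$ with $0\le b\le1$. Expanding and dropping the nonnegative term $(1-2\beta)^2b(s)(1-b(s'))$ gives

$$\Gamma_X\ge\frac{\beta^2}{2}+\beta(1-2\beta)\int_0^1\big[(1-s)b(s)+s(1-b(s))\big]\,ds.$$

The integrand is at least $\min(s,1-s)$, whose integral is $1/4$. Hence $\Gamma_X\ge\beta^2/2+\beta(1-2\beta)/4=\beta/4$. □

### A.5 The Optimal Rate

We complete the proof of Theorem 3. Let $V\subset\mathbb R^N$ be the space of affine functions on $X$, with dimension $r=d+1$. Up to scale, minimal cancellations are the vectors of minimal support in $V^\perp$.

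**Every sign pattern has a margin.** Let $f\in V$ have no zero entry, and put $\sigma=\operatorname{sign}f$. We claim that some $g\in V$ satisfies

$$\beta\le\sigma_ig_i\le2-\beta\qquad\text{for all }i. \tag{15}$$

Otherwise, $V$ misses the compact box $\{g:\|g-\sigma\|_\infty\le1-\beta\}$. Strict separation gives $\nu\in V^\perp$ with $\langle\nu,\sigma\rangle>(1-\beta)\|\nu\|_1$. Both sides are additive under conformal decomposition. We may therefore take $\nu$ to be a minimal cancellation, with $\|\nu\|_1=2$. Since $\langle\nu,f\rangle=0$, some entry has $\nu_i\sigma_i<0$. Thus $\langle\nu,\sigma\rangle\le2-2\beta$, a contradiction.

**Averaging over sign patterns.** Let $a_1,\dots,a_N\in\mathbb R^r$ be the rows of a matrix whose columns form an orthonormal basis of $V$, so that $\sum_ia_ia_i^\top=I$. They are images of the vectors $(1,x)$, $x\in X$, under an invertible linear map. Hence they are nonzero and pairwise nonparallel.

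The $N$ distinct hyperplanes $a_i^\perp$ divide $\mathbb R^r$ into open cones. For a cone $C$ with sign pattern $\sigma$, Equation (15) gives $v_C$ with $\beta\le\sigma_i\langle a_i,v_C\rangle\le2-\beta$ for all $i$. Let $\varphi$ be the standard Gaussian density and $n_C$ the inward unit normal. Since $\nabla\varphi(z)=-z\varphi(z)$, the divergence theorem gives

$$\sum_C\int_{\partial C}\langle v_C,n_C\rangle\,\varphi\,dS=\sum_C\int_C\langle v_C,z\rangle\,\varphi(z)\,dz. \tag{16}$$

Let $c_0$ be the mean absolute value of a standard normal variable. The integral of $\varphi$ over a hyperplane through the origin is $c_0/2$. Almost every point of $a_i^\perp$ borders exactly two cones, and each has $\langle v_C,n_C\rangle\ge\beta/\|a_i\|$ there. The left side of (16) is therefore at least $c_0\beta\sum_i\|a_i\|^{-1}$.

On the right side,

$$\langle v_C,z\rangle=\sum_i\langle a_i,v_C\rangle\langle a_i,z\rangle\le(2-\beta)\sum_i|\langle a_i,z\rangle|,$$

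so the total is at most $c_0(2-\beta)\sum_i\|a_i\|$. Applying the Cauchy-Schwarz inequality twice yields

$$\frac{\beta}{2-\beta}\le\frac{\sum_i\|a_i\|}{\sum_i\|a_i\|^{-1}}\le\frac{(\sum_i\|a_i\|)^2}{N^2}\le\frac{\sum_i\|a_i\|^2}{N}=\frac rN.$$

Rearranging proves the last inequality in (7).

**A matching construction.** Take the $d+1$ vertices of a simplex and choose $q=\lfloor(d+1)/2\rfloor$ disjoint edges. Distribute the remaining $N-d-1$ points as evenly as possible among these edges, with equal spacing on each. Every edge is divided into at most $(N-d-1)/q+2\le N/q$ equal parts.

In barycentric coordinates, different chosen edges use disjoint coordinates, as does any unused vertex. Every minimal cancellation therefore consists of three points on one edge. Its middle point has weight one, and its outer points have weights at least $q/N$. By Appendix A.4, $\Gamma_X\ge q/(4N)\ge d/(8N)$. □

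### A.6 Labeled Cycles

*Proof of Corollary 1.* **Counting the features.** Let $k_1,\dots,k_m$ be the run lengths. A node's color at depth $\ell\le L$ depends only on the labels within distance $\ell$, and this window meets at most two runs. The multiset of windows meeting two runs does not depend on the run lengths. Exactly $k_j-2\ell\ge1$ windows lie within run $j$.

All count vectors $h(G)$ consequently have the same support, and only $m(L+1)$ coordinates can vary. Each supported coordinate occurs in every fitting graph, so its frequency weight is one. Thus

$$x_s(G)=\frac{\log(1+h(G))}{\|\log(1+h(G))\|_2}$$

does not depend on the fitting data. These vectors lie in a linear space of dimension at most $m(L+1)+1$.

If two graphs have equal features, their depth-zero coordinates give $\log(1+k_j)=c\log(1+k_j')$ for all $j$ and some $c>0$. Both sequences sum to $n$, which forces $c=1$. The number of distinct feature vectors is therefore $N=\binom{n-2Lm-1}{m-1}$. By Theorem 3, $\Gamma_X$ is at most the fraction in (8). If $N=d+1$, this bound is trivial.

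**The limiting rule.** The size features are constant on $\mathcal G_{n,m}$, so the size score is zero. The structural fusion weight is positive, and the ranking is that of the structural view.

Fix a normal distribution with full support. The features are bounded, so the fitted moments converge almost surely and the shrinkage coefficient tends to zero. The fitted precision $\widehat P$ converges to $P_\infty=\operatorname{diag}(v_j+\gamma_0)^{-1}$, where $v_j$ are the normal variances. The limiting ridge $\gamma_0$ is positive, whether it is fixed or a fixed multiple of the mean variance. Thus $W=P_\infty\Delta$ satisfies (3) for this normal distribution.

The upper bound in Appendix A.3 uses the rule only at $P_0^\epsilon$, which has full support. It therefore supplies $P_0,P_1$ for which $W$ gives distinct scores to all feature vectors and has AUROC at most $\Gamma_X+\epsilon$.

**Convergence of the implemented score.** For $i\in\{0,1\}$, the structural score is

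$$s_i=\frac{(x_s(G_i)-c_s)^\top\widehat P\delta_{-i}}{D_i},\qquad D_i=\max\big(\|\Omega^{1/2}\widehat P\delta_{-i}\|_2,\tau\big).$$

Here $\delta_{-i}$ is the reference departure with query $i$ excluded, $\tau>0$ is fixed, and the calibration quantities $c_s,\Omega$ are bounded. Almost surely, both departures converge to $\pi\Delta$. Hence $D_1-D_0\to0$, while both denominators remain bounded and at least $\tau$. It follows that

$$D_1(s_1-s_0)\longrightarrow\pi\langle W,x_s(G_1)-x_s(G_0)\rangle.$$

For distinct feature vectors the limit is nonzero, so the implemented comparison eventually agrees with that of $W$. Equal feature vectors have equal references and tie exactly. Dominated convergence proves the claim. □
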